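# Deconvolution in Monotone Matrices with Nearly Empty Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone matrix, every row is a nondecreasing function of a hidden column feature. Shah and Song (2018) recover these functions under noise of unknown distribution when each entry of an $m\times n$ matrix is revealed with probability $p$. Their method needs a growing number of entries in each row and in each column. We determine how far the sampling rate can be lowered. For $m\ge2$ bounded monotone rows and i.i.d. centered noise of bounded variance, uniformly consistent recovery is possible if and only if $N=\min\{np,\,m^2np^2\}\to\infty$. The condition is necessary even under the stronger assumptions of Shah and Song. The minimax squared $L^2$ error for the worst row has order $(\log\log N/\log N)^2$ when $m$ is at least a fixed power of $N$. For every $m\ge2$, it is within a factor $O((\log\log N)^7)$ of this rate.

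**Keywords:** Deconvolution, Unknown noise, Monotone matrix, Sampling threshold, Minimax rate

## 1. Introduction

The law of a noisy measurement does not determine the law of the signal unless something is known about the noise. A standard remedy is to measure the same signal twice (Kotlarski, 1967; Delaigle et al., 2008). Shah and Song (2018) observed that a monotone matrix can stand in for such repeated measurements. Its entries are
$$Z_{ij}=g_i(U_j)+\varepsilon_{ij},$$
where each $g_i$ is nondecreasing and the column features $U_j$ are hidden and uniform on $[0,1]$. Thus $g_i$ is the quantile function of the signal in row $i$.

Their algorithm sorts the columns by their averages and treats neighboring entries of a row as approximate replicates. From these it estimates the noise, and then it deconvolves each row. Sorting requires $mp\to\infty$, where $mp$ is the expected number of entries in a column. This condition is also needed to estimate the matrix itself, since nothing can be learned about the feature of an empty column. We ask whether it is needed for deconvolution.

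Call a column with at least two revealed entries a *collision*. When $mp\le1$, the expected number of collisions has order $m^2np^2$. A collision is not a repeated measurement, because its entries come from different unknown functions. Moreover, when $mnp^2\to0$, a typical row takes part in no collision at all. We show that any diverging number of collisions nevertheless suffices, provided $np\to\infty$.

### 1.1. Our Contributions

We prove that the condition $mp\to\infty$ can be replaced by $mp\sqrt n\to\infty$, and by nothing weaker. For example, when $m=\sqrt n$, the required sampling rate falls from $p\gg n^{-1/2}$ to $p\gg n^{-1}$.

Our upper bounds assume only that the rows are bounded and monotone. They may jump or be constant. The noise needs only mean zero and bounded variance, and its characteristic function may have zeros. Table 1 gives the rates.

**Table 1:** Squared $L^2$ error for a row function, with $N=\min\{np,m^2np^2\}$ large.

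| | Rows | Unknown noise | Sampling | Error |
|---|---|---|---|---|
| Shah and Song (2018) | increasing, bi-Lipschitz | symmetric, sub-Gaussian, supersmooth of order $\beta$ | $mp$ at least a power of $\log np$ | $O((\log np)^{-2/\beta})$ |
| Theorems 1 and 3 | bounded, nondecreasing | centered, bounded variance | $m\ge N^\alpha$, $\alpha>0$ fixed | $\Theta\big((\log\log N)^2/\log^2N\big)$ |
| Theorem 2 | bounded, nondecreasing | centered, bounded variance | $m\ge2$ | $O\big((\log\log N)^9/\log^2N\big)$ |

There are two main arguments. With many rows, we find rows that stay close under a whole range of exponential tilts, and their collisions serve as replicates. With few rows, no two need be close. We then use the fact that a Lipschitz function on a monotone curve is a sum of Lipschitz functions of the two coordinates.

### 1.2. Organization

Section 2 defines the problem and Section 3 states the results. Section 4 describes the estimator. Section 5 derives the upper bounds from lemmas proved in Appendices C–E, and Section 6 discusses limitations. Appendix A reviews earlier work, and Appendix B proves the lower bounds.

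## 2. Setup

### 2.1. Problem Statement

Let $m\ge2$, $n\ge1$ and $p\in(0,1]$. For $i\in[m]$ and $j\in[n]$, let $Z_{ij}=g_i(U_j)+\varepsilon_{ij}$. The $U_j$ are uniform on $[0,1]$, and the $\varepsilon_{ij}$ have a common law $\nu$. Each entry is revealed with probability $p$. The features, the noise variables and the sampling decisions are all independent.

**Problem 1** *For which $(m,n,p)$ can the functions $g_i$ be estimated consistently when $\nu$ is unknown?*

### 2.2. Model Assumptions

Let $\mathcal G$ be the set of nondecreasing functions from $[0,1]$ to $[-1,1]$. Let $\mathcal V$ be the set of laws with mean zero and variance at most one. A *model* is an element $(g,\nu)$ of $\mathcal G^m\times\mathcal V$. After rescaling and conditioning on the row features, this class contains the model of Shah and Song.

Write $\phi_\nu$ for the characteristic function of $\nu$. We call a model *regular* if:

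- all difference quotients of its rows lie in $[2/3,32]$;
- $\nu$ is symmetric and sub-Gaussian with parameter one;
- $\frac12e^{-\omega^2/8}\le\phi_\nu(\omega)\le e^{-\omega^2/8}$ for all real $\omega$.

Regular models satisfy all the assumptions of Shah and Song, with $\beta=2$.

### 2.3. Performance Metric

We study
$$\mathfrak R(m,n,p)=\inf_{\hat g}\ \sup_{(g,\nu)}\ \max_{i\in[m]}\ \mathbb E\|\hat g_i-g_i\|_2^2,$$
where the norm is that of $L^2[0,1]$. For $g,h\in\mathcal G$, the quantity $\|g-h\|_2$ is the Wasserstein distance $W_2$ between the laws of $g(U)$ and $h(U)$.

**Problem 2** *What is the order of $\mathfrak R(m,n,p)$?*

Throughout,
$$N=\min\{np,\ m^2np^2\},\qquad \lambda(x)=\frac{\log\log(x+20)}{\log(x+20)}.$$
The function $\lambda$ is decreasing on $[0,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Main Results

### 3.1. Upper Bounds

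**Theorem 1 (many rows)** *For every $\alpha>0$ there is $C_\alpha$ such that $\mathfrak R(m,n,p)\le C_\alpha\lambda(N)^2$ whenever $m\ge\max\{2,N^\alpha\}$.*

If $mnp^2\le1$, then $m\ge N$. So Theorem 1 covers the whole range in which a row expects at most one collision.

**Theorem 2 (any number of rows)** *For all $m\ge2$, $n$ and $p$,*
$$\mathfrak R(m,n,p)\le C\lambda(N)^2\big(\log\log(N+20)\big)^7 .$$

The case $m=2$, $p=1$ is bounded monotone errors-in-variables regression in which both errors have the same unknown law.

### 3.2. Information-theoretic Lower Bounds

**Theorem 3** *Let $m\ge2$.*

*(a) For all $n$ and $p$, $\mathfrak R(m,n,p)\ge c\lambda(N)^2$.*

*(b) If $mp\le1/(m^2np^2+20)$, the minimax risk over regular models with identical rows is at least $c\lambda(m^2np^2)^2$.*

**Corollary 4 (sampling threshold)** *Along any sequence of $(m,n,p)$ with $m\ge2$,*
$$\mathfrak R(m,n,p)\to0\quad\Longleftrightarrow\quad np\to\infty\ \text{ and }\ m^2np^2\to\infty .$$
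*The equivalence remains true if the supremum is restricted to regular models, if the maximum over rows is replaced by the average, or both.*

The bound $c\lambda(np)^2$ holds even for known Gaussian noise (Appendix B). Hence not knowing the noise costs only a constant factor once $m$ and $m^2np^2$ both exceed a fixed power of $np$.

## 4. Algorithm

### 4.1. Generic Recipe

Without knowing the noise, we cannot tell which rows are close. We therefore group the rows once for every candidate noise law, and require the fitted model to agree with the data on all the resulting groups.

**Algorithm 1** (estimating row $i_0$)

1. Compute the empirical characteristic function of each row from the first half of the columns.
2. Use these to form pools of row pairs. For each pool, compute the empirical characteristic function of its collisions in the second half.
3. Find a model that fits these statistics, and return its row $i_0$.

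### 4.2. Details

#### 4.2.1. Notation

Let $\mathbf i=\sqrt{-1}$ and $I_0=[-\frac1{10},\frac1{10}]$. For $s\in\mathbb C$, put $M_g(s)=\int_0^1e^{sg(u)}du$. Every $\nu\in\mathcal V$ satisfies
$$|\phi_\nu(\omega)-1|\le\omega^2/2. \tag{1}$$

Two functions $g,h\in\mathcal G$ are *$(R,K)$-close* if
$$\int_0^1e^{\theta f(u)+R|g(u)-h(u)|}\,du\le KM_f(\theta)\qquad\text{for } f\in\{g,h\},\ \theta\in[-R,R].$$
So $g-h$ has size $O(1/R)$ under every such tilt. This relation admits a small dictionary.

**Lemma 5** *For each integer $R\ge2$ there is a set $\mathcal G_R\subset\mathcal G$ of size at most $e^{CR\log R}$ such that every $g\in\mathcal G$ is $(R,10)$-close to a member of $\mathcal G_R$.*

We may assume $\alpha\le1/10$, and for Theorem 2 we take $\alpha=1/10$. We may also assume that $N$ exceeds a constant depending on $\alpha$, since otherwise the zero estimator suffices. Put
$$\delta=N^{-1/10},\qquad R=\lfloor c_*\alpha\log N/\log\log N\rfloor,$$
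with $c_*$ a small absolute constant. In particular, $|\mathcal G_{16R}|^2\le N^{\alpha/2}$.

The *grid* is $\delta\mathbb Z\cap I_0$. Empirical characteristic functions are evaluated on the grid and rounded to precision $\delta/10$. They are set to zero for an empty sample. Every choice below is then a function of a finitely valued statistic, and so is measurable.

#### 4.2.2. Step 1: Rows

Let $\hat\phi_i$ be the empirical characteristic function of row $i$ in the first $\lfloor n/2\rfloor$ columns.

#### 4.2.3. Step 2: Pools

A *pool* is a set of ordered pairs of rows. If $m<N^\alpha$, the only pool is $\{(1,2)\}$.

Suppose $m\ge N^\alpha$. The functions $\phi_\nu$ are 1-Lipschitz. Hence there is $\mathcal V_0\subset\mathcal V$, of size at most $e^{C/\delta}$, whose characteristic functions approximate every $\phi_\nu$ within $\delta$ on $I_0$. For each $\nu_0\in\mathcal V_0$ and each row $i$, choose $g_i^{\nu_0}\in\mathcal G$ with
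$$|M_{g_i^{\nu_0}}(\mathbf i\omega)\phi_{\nu_0}(\omega)-\hat\phi_i(\omega)|\le2\delta\quad\text{on the grid}. \tag{2}$$
Take $g_i^{\nu_0}=0$ if there is no such function. The *$\nu_0$-label* of row $i$ is a member of $\mathcal G_{16R}$ that is $(16R,10)$-close to $g_i^{\nu_0}$.

Each pair $(\nu_0,\nu_1)\in\mathcal V_0^2$ partitions the rows according to their two labels. Every class $S$ with $|S|\ge mN^{-\alpha/2}$ gives a pool, consisting of all ordered pairs of distinct rows in $S$. Each partition has at least one such class.

For a pool $P$, consider the columns of the second half in which some pair from $P$ is revealed. In each, select one revealed pair from $P$ uniformly at random. Let $\hat\phi_P(\omega,\tau)$ be the empirical characteristic function of the selected pairs of entries.

#### 4.2.4. Step 3: Fitting

For a model $(g,\nu)$, put
$$\Phi_P(s,t)=\frac1{|P|}\sum_{(i,i')\in P}\int_0^1e^{sg_i(u)+tg_{i'}(u)}du .$$
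Row $i$ *fits* if $|M_{g_i}(\mathbf i\omega)\phi_\nu(\omega)-\hat\phi_i(\omega)|\le\delta$ on the grid. The model is *feasible* if:

- row $i_0$ fits, and at most $m/N$ rows do not;
- $|\Phi_P(\mathbf i\omega,\mathbf i\tau)\phi_\nu(\omega)\phi_\nu(\tau)-\hat\phi_P(\omega,\tau)|\le\delta$ for every pool and all grid points $\omega,\tau$.

We return row $i_0$ of any feasible model, or zero if there is none.

## 5. Proof of Theorems 1 and 2

### 5.1. The True Model Is Feasible

**Lemma 6** *The true model is feasible with probability at least $1-C/N$.*

**Proof** A given row has at least $cN$ entries in the first half, except with probability $e^{-cN}$. By Hoeffding's inequality it fits, except with probability $Ce^{-cN^{0.6}}$. Markov's inequality then controls the number of rows that do not fit.

Now condition on the first half. There are at most $Ne^{CN^{0.1}}$ pools. A column has two revealed entries in a class $S$ with probability at least $c\min\{1,|S|p\}^2$. So the pool of $S$ receives a binomial number of pairs, with mean at least $cN(|S|/m)^2\ge cN^{0.9}$. When $m<N^\alpha$, the mean for the pool $\{(1,2)\}$ is at least $cnp^2\ge cN^{0.8}$.

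Given their number, the selected pairs are i.i.d. By symmetry of the sampling, their characteristic function is $\Phi_P(\mathbf i\omega,\mathbf i\tau)\phi_\nu(\omega)\phi_\nu(\tau)$. Each pool therefore violates its constraint with probability at most $Ce^{-cN^{0.6}}$. A union bound completes the proof. ∎

### 5.2. Collisions Determine the Noise

We say that $\nu,\tilde\nu\in\mathcal V$ *agree at resolution $\Omega$* if there is a function $a$, holomorphic on $|s|\le\Omega$ and real on the real axis, such that
$$a(0)=0,\qquad |a''(s)|\le\Omega^{-2},\qquad \Big|e^{a(\mathbf i\omega)}-\frac{\phi_\nu(\omega)}{\phi_{\tilde\nu}(\omega)}\Big|\le\Omega^{-\Omega}\quad(\omega\in I_0).$$
Such laws give nearly the same result when used to deconvolve any row.

**Lemma 7** *Suppose $\nu,\tilde\nu$ agree at resolution $\Omega\ge2$. If $g,\tilde g\in\mathcal G$ satisfy $|M_g(\mathbf i\omega)\phi_\nu(\omega)-M_{\tilde g}(\mathbf i\omega)\phi_{\tilde\nu}(\omega)|\le\Omega^{-\Omega}$ on $I_0$, then $\|g-\tilde g\|_2\le C/\Omega$.*

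In the next two propositions, $\nu,\tilde\nu\in\mathcal V$, and $\Phi,\tilde\Phi$ are the transforms $\mathbb Ee^{sX+tY}$ of two laws on $[-1,1]^2$. We assume
$$\big|\Phi(\mathbf i\omega,\mathbf i\tau)\phi_\nu(\omega)\phi_\nu(\tau)-\tilde\Phi(\mathbf i\omega,\mathbf i\tau)\phi_{\tilde\nu}(\omega)\phi_{\tilde\nu}(\tau)\big|\le\epsilon\qquad(\omega,\tau\in I_0), \tag{3}$$
and write $\Lambda=\log(1/\epsilon)$.

**Proposition 8 (close rows)** *For each $K$ there are $c,C$ with the following property. Suppose both laws are finite mixtures of laws of pairs $(g(U),h(U))$, with $g,h$ being $(R,K)$-close. If $R\ge C$ and $R\log R\le c\Lambda$, then $\nu,\tilde\nu$ agree at resolution $cR$.*

**Proposition 9 (two arbitrary rows)** *Suppose each of the two laws is that of a pair $(g(U),h(U))$ with $g,h\in\mathcal G$. If $\Lambda\ge C$, then $\nu,\tilde\nu$ agree at resolution $c\Lambda/(\log\Lambda)^{9/2}$.*

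To apply Proposition 8, we need the labels to reflect the rows themselves.

**Lemma 10** *There are constants $c$ and $K\ge10$ with the following property. If $g,h\in\mathcal G$ satisfy $|M_g-M_h|\le\epsilon$ on $\mathbf iI_0$, then they are $(R,K)$-close for every $R\ge2$ with $R\log R\le c\log(1/\epsilon)$.*

Closeness also satisfies a triangle inequality. Suppose $g$ and $f$ are both $(4R,K)$-close to $h$. For $|\theta|\le R$, Cauchy–Schwarz gives
$$\int e^{\theta g+R|g-f|}\le\int e^{\theta h}e^{2R|g-h|}e^{2R|h-f|}\le KM_h(\theta)\le K^2M_g(\theta). \tag{4}$$
By symmetry, $g$ and $f$ are $(R,K^2)$-close.

### 5.3. Completing the Proof

Let $(g,\nu)$ and $(\tilde g,\tilde\nu)$ be two feasible models. The characteristic functions of their observations are 2-Lipschitz in each argument. So they agree within $C\delta$ on all of $I_0$ for row $i_0$, and on all of $I_0^2$ for every pool.

*Case $m\ge N^\alpha$.* Choose $\nu_0,\nu_1\in\mathcal V_0$ approximating $\nu,\tilde\nu$. Let $S$ be a largest class of the corresponding partition. Let $S'\subset S$ consist of the rows that fit in both models. The discarded fraction of $S$ is at most $2N^{\alpha/2-1}\le\delta$. Hence (3) holds, with $\epsilon=C\delta$, for the laws formed from the distinct pairs in $S'$.

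For $i\in S'$, the function $g_i$ itself satisfies (2). By (1), $|M_{g_i}-M_{g_i^{\nu_0}}|\le C\delta$ on $\mathbf iI_0$. For small $c_*$, Lemma 10 shows that these two functions are $(16R,K)$-close.

Two rows $i,i'\in S'$ share a $\nu_0$-label $h$. Applying (4) along the chain
$$g_i,\quad g_i^{\nu_0},\quad h,\quad g_{i'}^{\nu_0},\quad g_{i'}$$
shows that $g_i$ and $g_{i'}$ are $(R,K^4)$-close. The same holds for $\tilde g_i$ and $\tilde g_{i'}$, using $\nu_1$. Proposition 8 and Lemma 7 now give $\|g_{i_0}-\tilde g_{i_0}\|_2\le C/R$.

*Case $m<N^\alpha$.* Apply Proposition 9 to the pool $\{(1,2)\}$. Lemma 7 gives
$$\|g_{i_0}-\tilde g_{i_0}\|_2\le C(\log\log N)^{9/2}/\log N .$$

The loss never exceeds 4, so Lemma 6 completes the proof of both theorems. ∎

## 6. Discussion

We close with three remarks. First, the rows must share one noise law. Let $Y=\pm\frac12$ and $\xi=\pm\frac14$ have independent fair signs. Both $(Y,Y)$ and $(Y+\xi,Y)$ are pairs of monotone functions of a single feature. If the two rows could have different noise laws, $\xi$ could be assigned to either the signal or the noise.

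Second, the lower bound $\lambda(np)^2$ uses constant rows, and we do not claim it for bi-Lipschitz rows. The threshold in Corollary 4 and the collision bound in Theorem 3(b) do hold for that smaller class.

Third, two questions remain. We do not know whether the extra power of $\log\log N$ in Theorem 2 can be removed. Also, our estimator searches over models, and we have not shown that it can be computed in polynomial time, as that of Shah and Song can.

## References

M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

S. Cao, P. Liang, and G. Valiant. One-sided matrix completion from two observations per row. In *International Conference on Machine Learning*, 2023.

J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

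A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics*, 36, 2008.

D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.

C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 25, 2019.

É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022. Erratum: hal-04928354, 2025.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

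A. Meister. Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16, 2007.

E. Pilliat, A. Carpentier, and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133, 2023.

P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8, 2019.

S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108, 2013.

D. Shah and D. Song. Monotone matrix estimation via robust deconvolution. arXiv:1803.03469, 2018.

## Appendix A. Related Works

For known noise, Fan (1991) obtained the classical deconvolution rates. Rigollet and Weed (2019) proved the Wasserstein rate $\log\log n/\log n$ for bounded signals, and Durot and Mukherjee (2024) treat vanishing noise. Our lower bound $\lambda(np)^2$ is the Rigollet–Weed rate for a single row. Band-limited smoothing, used in Lemma 7, follows their approach, and Lemma 10 is a tilted analogue of their comparison between moments and Wasserstein distances. Analytic continuation from a fixed frequency interval was used for deconvolution by Meister (2007).

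For unknown noise and exact replicates, see Kotlarski (1967), Delaigle et al. (2008) and Capitao-Miniconi et al. (2024). The proof of Proposition 8 starts from Kotlarski's identity. Schennach and Hu (2013) study errors-in-variables models without replicates, under regularity conditions.

The closest work to Proposition 9 is Gassiat et al. (2022; see also the erratum), from which we borrow the idea of cancelling the noise by cross-multiplication. They allow different noise laws in the two coordinates. In return, they assume that $\Phi(s,\cdot)$ and $\Phi(\cdot,s)$ never vanish identically, and they state their rates over closed classes with this property. Monotone pairs can violate the assumption, as $(Y+\xi,Y)$ in Section 6 does. Proposition 9 is uniform over all of them.

Flammarion et al. (2019) and Pilliat et al. (2023) estimate a permuted monotone matrix or its ordering. Cao et al. (2023) recover one side of a low-rank matrix from two entries per column, in our orientation. Their guarantee uses at least order $m\log m$ collisions. Ours concerns a different target and allows far fewer collisions than rows.

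Finally, Theorem 5 of Shah and Song is derived from a lower bound of order $(\log np)^{-3/\beta}$ for a row function. At $\beta=2$, that intermediate bound conflicts with our Theorem 2. Its proof invokes a result of Fan for densities of unrestricted support, which does not transfer to bounded rows.

## Appendix B. Lower Bounds: Proofs of Theorem 3 and Corollary 4

We work with signals in $[-2,2]$ and a standard Gaussian noise component. Dividing all entries by two gives the normalization of Section 2. We use Le Cam's bound: if two models are within $1/2$ in total variation and their target rows are at distance $r$, the risk is at least $cr^2$.

### B.1. Construction

For an integer $d\ge1$, let
$$\psi=(-4)^{-d}\big(\delta_{1/(2d)}-\delta_{-1/(2d)}\big)^{*2d},$$
where $\delta_x$ is a point mass. This is a symmetric signed measure on $[-1,1]$, with mass zero and total variation norm one. Its Fourier transform is $\sin^{2d}(\omega/2d)$. Define
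$$\xi_\pm=\tfrac34\delta_0+\tfrac1{16}(\delta_{-1}+\delta_1)+\tfrac18(|\psi|\pm\psi).$$
Let $\rho$ have density $\frac12+\frac14\cos(\pi dx)$ on $[-1,1]$. We exchange the factors $\xi_\pm$ between signal and noise:
$$\mu_\pm=\rho*\xi_\pm,\qquad \nu_\pm=\mathcal N(0,1)*\xi_\mp .$$

The densities of $\mu_\pm$ lie in $[\frac1{64},\frac34]$ on their support $[-2,2]$. The characteristic functions of $\xi_\pm$ lie in $[\frac12,1]$. After rescaling, the two models in which every row has law $\mu_\pm$ and the noise has law $\nu_\pm$ are therefore regular.

At frequency $\pi d$, the characteristic functions of $\mu_+$ and $\mu_-$ differ by $1/16$. Hence
$$W_2(\mu_+,\mu_-)\ge1/(16\pi d). \tag{5}$$

Let $\gamma_q$ be the density of $\mathcal N(0,1/q)$. Convolution with $\psi$ is a scaled finite difference with step $1/d$. The Hermite polynomial of degree $2d$ has Gaussian $L^2$ norm $\sqrt{(2d)!}$. Thus
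$$\|\psi*\gamma_q\|_1\le(2d)^{-2d}\|\gamma_q^{(2d)}\|_1\le(2d)^{-2d}q^d\sqrt{(2d)!}\le(q/2d)^d. \tag{6}$$

### B.2. Proof of Theorem 3(b)

Put $k=mp$, $N_2=nk^2$ and $b=\log(N_2+20)$. By assumption, $ke^b\le1$.

A column with one revealed entry has the same law in both models, because $\mu_+*\nu_+=\mu_-*\nu_-$. For a column with $q\ge2$ entries, we change the noise one coordinate at a time and then change the signal. By (6), the noise changes cost at most $q(2d)^{-d}$ in total variation.

For the signal change, removing the non-Gaussian part of the noise can only increase the distance. The column average is then sufficient, so (6) bounds the cost by $(q/2d)^d$. The total for the column is at most $2(q/2d)^d$.

A column has $q$ entries with probability at most $k^q/q!$. Using $q^d\le(d/b)^de^{bq}$, the distance between the full experiments is at most
$$2n\sum_{q\ge2}\frac{k^q}{q!}\Big(\frac q{2d}\Big)^d\le2n(2b)^{-d}(ke^b)^2\le2e^{3b}(2b)^{-d}.$$
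This is at most $1/2$ for $d=\lceil Cb/\log b\rceil$. The claim follows from (5). ∎

### B.3. Proof of Theorem 3(a)

Give row 1 the law $\mu_\pm$, set the other rows to zero, and take standard Gaussian noise in both models. By (6), the distance between the experiments is at most $np(2d)^{-d}$. Taking $d=\lceil C/\lambda(np)\rceil$ gives $\mathfrak R\ge c\lambda(np)^2$.

It remains to show $\mathfrak R\ge c\lambda(N_2)^2$. If the hypothesis of (b) holds, this is already proved. If it fails, then
$$np\le nk=N_2/k\le(N_2+20)^2, \tag{7}$$
so $\lambda(np)\ge c\lambda(N_2)$. ∎

### B.4. Proof of Corollary 4

Sufficiency is Theorem 2. For necessity, it is enough to treat the average risk over regular models.

Suppose $np$ is bounded along a subsequence. Let each row independently be $u$ or $u-1$ with equal probability, and take noise $\mathcal N(0,\frac14)$. Even given all features and all other rows, the two alternatives for a row have Kullback–Leibler divergence $2np$. The average risk is therefore at least $ce^{-2np}$.

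Suppose instead that $np\to\infty$ while $N_2$ is bounded along a subsequence. By (7), Theorem 3(b) eventually applies. Its two models differ in every row, so the average risk stays bounded away from zero. ∎

## Appendix C. Analytic Continuation and Proof of Lemma 7

We use the two-constants theorem. If a holomorphic $f$ satisfies $|f|\le1$ in a domain and $|f|\le\epsilon\le1$ on part of its boundary, then $|f(s)|\le\epsilon^{\varpi(s)}$, where $\varpi$ is the harmonic measure of that part.

**Lemma 11** *Let $R\ge2$, $A\ge1$ and $\epsilon\le1$. Let $f$ be holomorphic in one or two variables, with $|f|\le A$ on the polydisc of radius $2R$. If $|f|\le\epsilon$ when all arguments lie in $\mathbf iI_0$, then $|f|\le A\epsilon^{c/\log R}$ on the polydisc of radius $R$.*

**Proof** Apply the two-constants theorem to $f/A$ in $\{|s|<2\}\setminus\mathbf iI_0$, one variable at a time. This gives $|f|\le A\epsilon^c$ on the unit polydisc. For $v$ in the polydisc of radius $R$, apply the three-circles theorem to $z\mapsto f(zv)$, with radii $1/R$, $1$ and $2$. ∎

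Let $Q$ be the probability density proportional to
$$\operatorname{sinc}^4(x/4)+\operatorname{sinc}^4((x-1)/4),\qquad \operatorname{sinc}x=\frac{\sin x}{x}.$$
Then $Q(x)\asymp(1+|x|)^{-4}$. Its Fourier transform $\hat Q$ is supported in $[-1,1]$ and is a cubic spline times a smooth function. In particular, the fourth derivative of $\hat Q$ is a finite measure.

**Proof of Lemma 7** We may assume that $\Omega$ is large. Put $\epsilon=\Omega^{-\Omega}$. By (1) and the bound on $a''$, we have $|e^{\mathbf ia'(0)\omega}-1|\le C\epsilon$ for all $|\omega|\le\sqrt\epsilon$. Hence $|a'(0)|\le C\sqrt\epsilon$.

Given a small constant $c_0$, we can therefore choose a small constant $c_1$ so that $|a|\le c_0$ on $|s|\le2R$, where $R=c_1\Omega$. The function $M_{\tilde g}-e^aM_g$ is $O(\epsilon)$ on $\mathbf iI_0$ and is bounded by $3e^{2R}$ on this disc. Lemma 11 gives, for small $c_1$,
$$|M_{\tilde g}-e^aM_g|\le Ce^{2R-c\Omega}\le R^{-9}\qquad(|s|\le R). \tag{8}$$

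Let $\tilde Q$ have Fourier transform $\hat Q(\omega)e^{a(\mathbf iR\omega)}$. It is real and has integral one. Cauchy's estimates and four integrations by parts give
$$|\tilde Q(x)-Q(x)|\le Cc_0(1+|x|)^{-4}\le Q(x).$$
So $\tilde Q$ is a probability density bounded by $2Q$.

Take $V\sim Q$ and $\tilde V\sim\tilde Q$, independent of $U$. Let $f_1,f_2$ be the densities of $\tilde g(U)+V/R$ and $g(U)+\tilde V/R$. Each is within $C/R$ of its unsmoothed law in $W_2$. By (8) and Fourier inversion, $|f_1-f_2|\le CR^{-8}$. Both densities are $O(x^{-4})$ for $|x|\ge2$. Splitting the integral at $|x|=R^2$, we obtain
$$W_2^2(f_1,f_2)\le2\int x^2|f_1-f_2|\,dx\le CR^{-2}.$$
The triangle inequality completes the proof. ∎

## Appendix D. Many Rows: Proofs of Lemmas 5 and 10 and Proposition 8

### D.1. Proof of Lemma 5

We use an adaptive dyadic partition, in the manner of Birman and Solomjak (1967). Put $g^*=\lfloor Rg\rfloor/R$. For an interval $I$, let
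$$o(I)=R\big(\sup\nolimits_Ig^*-\inf\nolimits_Ig^*\big).$$
This is an integer, and its sum over disjoint intervals is at most $2R$.

Start from the *base intervals* $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, for $1\le j\le6R$. They have depth zero. Halve an interval $I$ of depth $d$ whenever $o(I)\ge1$ and $2^{-d}e^{o(I)}>1/R$. On each final interval, and on the two uncovered end intervals, let $h$ be the infimum of $g^*$. Then $h\in\mathcal G$, and $R|g-h|\le o(I)+1$ on each final interval $I$.

*Closeness.* Fix $f\in\{g,h\}$ and $|\theta|\le R$. Monotonicity gives
$$\min\{u,1-u\}\,e^{\theta f(u)}\le M_f(\theta).$$
A base interval containing $u$ has length at most $\min\{u,1-u\}$. We can therefore bound $\int e^{\theta f+R|g-h|}$ in three parts.

- The final intervals with $o(I)=0$ contribute at most $eM_f(\theta)$ together.
- There are at most $2R$ other final intervals. Each contributes at most $2^{-d}e^{o(I)+1}M_f(\theta)\le eM_f(\theta)/R$.
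- The end intervals contribute at most $2^{-6R}e^{3R}\le e^{-R}\le M_f(\theta)$.

The sum is less than $10M_f(\theta)$.

*Counting.* At depth $d$, at most $2R/\max\{1,d\log2-\log R\}$ intervals are halved. None is halved once $d\log2-\log R\ge2R$. The resulting forest thus has $O(R\log R)$ nodes, and there are $e^{O(R\log R)}$ such forests. Each has $e^{O(R\log R)}$ nondecreasing labelings by the $2R+1$ possible values. ∎

### D.2. Proof of Lemma 10

Let $D=C_1R$, with $C_1$ a large constant. If $c$ is small, Lemma 11 gives $|M_g-M_h|\le e^{-12R}$ on $|s|\le5D$. Fix $|\theta|\le R$. Then $M_g(\theta)$ and $M_h(\theta)$ are at least $e^{-R}$, and they are within a factor two of each other.

We claim that, for $1/R\le y\le2$,
$$J(y):=\int e^{\theta x}\,\mathbb P\big(g(U)>x,\ h(U)\le x-y\big)\,dx\le\frac CRe^{-4Ry}M_g(\theta). \tag{9}$$

Put $j=\lceil5Ry\rceil\le6Ry$. Let $V$ be a sum of $j$ independent uniform variables on $[0,y/j]$, independent of $U$. Since $g$ and $h$ are nondecreasing, the probability in (9) equals
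$$\big(\mathbb P(g(U)>x)-\mathbb P(h(U)>x-y)\big)_+.$$
As $0\le V\le y$, it follows that $J(y)\le\|f\|_1$, where
$$f(x)=e^{\theta x}\big[\mathbb P(g(U)+V>x)-\mathbb P(h(U)+V>x)\big].$$
This function is supported in $[-1,3]$. With $s=\theta+\mathbf i\omega$, its Fourier transform is
$$\hat f(\omega)=\Big(\frac{e^{sy/j}-1}{sy/j}\Big)^j\,\frac{M_g(s)-M_h(s)}s .$$

Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Split $\hat f$ by the cutoff $\chi(\omega/2D)$.

*Low frequencies.* The maximum principle gives $|(M_g-M_h)(s)/s|\le e^{-12R}/(5D)$ on $|s|\le5D$. So the low-frequency part of $f$ is bounded by $Ce^{-10R}$. Its integral over $[-1,3]$ is at most the right side of (9).

*High frequencies.* The multiplier $\zeta(\omega)=(1-\chi(\omega/D))/s$ is the Fourier transform of a function with $L^1$ norm at most $C_0/D$. Here $C_0$ is absolute, because $\omega\mapsto D\zeta(D\omega)$ and its derivative are bounded in $L^2$, uniformly in $\theta$. Also, $s^{j+1}\hat f$ is the transform of a measure with total variation norm at most $3(2j/y)^je^{Ry}M_g(\theta)$. Now
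$$\big(1-\chi(\omega/2D)\big)\hat f=\big(1-\chi(\omega/2D)\big)\,\zeta^{j+1}\,s^{j+1}\hat f .$$
So the high-frequency part has $L^1$ norm at most
$$\frac CD\Big(\frac{12C_0R}D\Big)^je^{Ry}M_g(\theta).$$
Taking $C_1\ge12eC_0$ proves (9).

Write $\Delta=g-h$, and suppose $\Delta(u)\ge3/R$. The event in (9) then holds at $u$ whenever
$$g(u)-1/R<x<g(u),\qquad \Delta(u)-2/R\le y\le\Delta(u)-1/R .$$
Integrating over these squares gives
$$\int_{\Delta\ge0}e^{\theta g+2R\Delta}\le e^6M_g(\theta)+e^5R^2\int_{1/R}^2e^{2Ry}J(y)\,dy\le CM_g(\theta).$$
The same bound holds with $g$ and $h$ exchanged. Finally, both $\theta g+R|\Delta|$ and $\theta h+R|\Delta|$ are at most $\theta\max\{g,h\}+2R|\Delta|$. This proves closeness. ∎

### D.3. Proof of Proposition 8

Constants here may depend on $K$.

*Tilted pairs are near-replicates.* Let $(X,Y)$ have either of the two laws, and put $\Delta=X-Y$. For real $|\theta|\le R/4$, closeness gives
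$$\mathbb Ee^{\theta(X+Y)+R|\Delta|/2}\le K\,\mathbb Ee^{2\theta X}.$$
Closeness and Cauchy–Schwarz also give
$$\mathbb Ee^{\theta(X+Y)}\ge\frac{(\mathbb Ee^{2\theta X})^2}{\mathbb Ee^{2\theta X+\theta\Delta}}\ge K^{-1}\,\mathbb Ee^{2\theta X}.$$
So $\mathbb E_\theta e^{R|\Delta|/2}\le K^2$, where $\mathbb E_\theta$ refers to the law tilted by $e^{\theta(X+Y)}$. By Jensen's inequality, $\mathbb E_\theta e^{r|\Delta|}\le3/2$ for $r=c_1R$, with $c_1\le1/4$ small. Therefore
$$\Big|\frac{\Phi(\theta+z,\theta-z)}{\Phi(\theta,\theta)}-1\Big|\le\frac12\qquad(\theta\in[-r,r],\ z\in\mathbb C,\ |z|\le r), \tag{10}$$
and likewise for $\tilde\Phi$.

*Construction of $a$.* Following Kotlarski, define
$$a(s)=\int_0^s\Big(\frac{\partial_1\tilde\Phi}{\tilde\Phi}-\frac{\partial_1\Phi}{\Phi}\Big)(z,-z)\,dz\qquad(|s|\le r).$$
The numerators are at most $3/2$ in modulus, and the denominators are at least $1/2$. So $a$ is holomorphic, real on the real axis, and satisfies $|a'|\le6$.

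On $(\mathbf iI_0)^2$, both transforms are within $1/5$ of one. Put $b=\log\tilde\Phi-\log\Phi$ there, and $\ell=\log(\phi_\nu/\phi_{\tilde\nu})$ on $I_0$. By (3),
$$b(\mathbf i\omega,\mathbf i\tau)=\ell(\omega)+\ell(\tau)+O(\epsilon).$$
Thus $b(s,t)-b(s,0)-b(0,t)$ is $O(\epsilon)$. Its second derivatives are bounded, so its first derivatives are $O(\sqrt\epsilon)$. It follows that
$$a(\mathbf i\omega)=b(\mathbf i\omega,0)+O(\sqrt\epsilon)=\ell(\omega)+O(\sqrt\epsilon)\qquad(\omega\in I_0). \tag{11}$$

*Bounding $a''$.* The function $\tilde\Phi(s,t)-e^{a(s)+a(t)}\Phi(s,t)$ is $O(\sqrt\epsilon)$ on $(\mathbf iI_0)^2$. It is at most $e^{Cr}$ on the bidisc of radius $r$. Since $R\log R\le c\Lambda$, Lemma 11 bounds it by $e^{-2r}$ on the bidisc of radius $r/2$.

Let $\theta$ be real, with $|\theta|,|z|\le r/4$. Evaluate this bound at $(\theta+z,\theta-z)$ and at $(\theta,\theta)$. Using (10) and $\tilde\Phi(\theta,\theta)\ge e^{-r/2}$, we get
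$$\big|\operatorname{Re}\big(a(\theta+z)+a(\theta-z)-2a(\theta)\big)\big|\le C .$$
A bound on the real part controls the Taylor coefficients in $z$. Hence
$$|a^{(2j)}(\theta)|\le C(2j)!\,(4/r)^{2j}\qquad(j\ge1,\ |\theta|\le r/4).$$

These bounds hold on a whole interval of tilts, so they also control the odd derivatives. Apply
$$|f'(0)|\le\tfrac2h\sup\nolimits_{[0,h]}|f|+\tfrac h2\sup\nolimits_{[0,h]}|f''|$$
to $f=a^{(2j)}$, with $h=r/4$. This gives $|a^{(2j+1)}(0)|\le C(2j+2)!\,(4/r)^{2j+1}$. Summing the Taylor series at zero yields $|a''|\le C/r^2$ on $|s|\le r/8$. Together with (11), this is agreement at resolution $cR$. ∎

## Appendix E. Two Rows: Proof of Proposition 9

### E.1. A Lower Bound for Transforms of Monotone Pairs

A law on $[-1,1]^2$ is *comonotone* if its support is totally ordered in the coordinatewise order. The laws in Proposition 9 are comonotone, and so are all their exponential tilts.

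**Lemma 12** *There is $C_2\ge1$ with the following property. Let $\Phi$ be the transform of a comonotone law, let $R\ge1$, and let $\omega\in[-R,R]$. Then some real $\tau$ with $|\tau|\le C_2R$ satisfies*
$$\max\{|\Phi(\mathbf i\omega,\mathbf i\tau)|,\ |\Phi(\mathbf i\tau,\mathbf i\omega)|\}\ge c/R .$$

**Proof** Put $T=X+Y$. On the support, both coordinates are nondecreasing functions of $T$, a standard representation (Denneberg, 1994). Interpolating linearly across gaps, we can write $X=x(T)$ and $Y=y(T)$. Here $x,y$ are nondecreasing on an interval $[v_0,v_1]$, and $x(v)+y(v)=v$. Both are therefore 1-Lipschitz.

With $F(v)=e^{-\mathbf i\omega v}$, define
$$f(x(v))=F(v_0)+\int_{v_0}^vF'x',\qquad h(y(v))=\int_{v_0}^vF'y' .$$
The functions $f,h$ are well defined and $R$-Lipschitz. Since $F(T)=f(X)+h(Y)$,
$$1=\mathbb E\big[(f(X)+h(Y))\,e^{\mathbf i\omega(X+Y)}\big].$$

Extend $f,h$ to $CR$-Lipschitz functions supported in $[-2,2]$. Their Fourier transforms have $L^1$ norm at most $CR$, by Cauchy–Schwarz and Plancherel. Convolve them with the density $C_3R\,Q(C_3R\,\cdot)$, where $Q$ is from Appendix C. For a large constant $C_3$, each changes by at most $1/4$ uniformly. Their transforms are now supported in $[-C_3R,C_3R]$, and Fourier inversion gives
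$$\tfrac12\le CR\max_{|\tau|\le(C_3+1)R}\big(|\Phi(\mathbf i\tau,\mathbf i\omega)|+|\Phi(\mathbf i\omega,\mathbf i\tau)|\big).\qquad∎$$

### E.2. Constructing the Function $a$

Put $L=\log\Lambda$ and $D=c_1\Lambda/L^2$, with $c_1$ a small constant. We take $\Lambda$ large throughout. Write $\varphi(s)=\Phi(s,0)$, $\tilde\varphi(s)=\tilde\Phi(s,0)$ and $w=\tilde\varphi/\varphi$. By (3),
$$w(\mathbf i\omega)=\phi_\nu(\omega)/\phi_{\tilde\nu}(\omega)+O(\epsilon)\qquad(\omega\in I_0). \tag{12}$$

Because the noise law is the same in both coordinates, the entire function
$$\mathcal E(s,t)=\varphi(s)\varphi(t)\tilde\Phi(s,t)-\tilde\varphi(s)\tilde\varphi(t)\Phi(s,t)$$
is $O(\epsilon)$ on $(\mathbf iI_0)^2$. It is at most $2e^{32D}$ on the bidisc of radius $8D$. Lemma 11 gives
$$|\mathcal E(s,t)|\le\eta:=e^{-c_2\Lambda/L}\qquad(|s|,|t|\le4D), \tag{13}$$
with $c_2$ independent of $c_1$. Finitely many factors $e^{CDL}$ occur below, each with $C$ independent of $c_1$. We choose $c_1$ so that each is at most $\eta^{-1/100}$.

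*Exceptional discs.* We use the following minimum modulus theorem (Levin, 1996, Lecture 11). Let $f$ be entire with $f(0)=1$, and let $r>0$ and $0<\kappa<1/2$. Outside finitely many discs whose radii sum to at most $\kappa r$,
$$\log|f(s)|\ge-C\log(1/\kappa)\,\log\max_{|z|\le2er}|f(z)|\qquad(|s|\le r).$$

Apply this to $\varphi\tilde\varphi$ with $r=4D$. Outside discs of total radius at most $D^{-3}$, we obtain
$$e^{-CDL}\le|\varphi(s)|,\ |\tilde\varphi(s)|\le e^{3D}\qquad(|s|\le3D). \tag{14}$$
Two intersecting discs fit in one whose radius is the sum of theirs. So we may assume that the closed discs are disjoint, and (14) also holds on their boundaries. Discard those that miss $\{|s|\le3D\}$. By the minimum principle, we may also discard those containing no zero of $\varphi\tilde\varphi$.

By Jensen's formula, at most $CD$ discs remain. Neither function vanishes on $|s|\le1$, so the discs avoid $\mathbf iI_0$ even after their radii are doubled.

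*The poles of $w$ are negligible.* Let $D_1=D/C_2$. Consider an exceptional disc with center $s_0=\theta+\mathbf i\omega$, where $|s_0|\le D_1$. Apply Lemma 12 to the first law tilted by $e^{\theta(X+Y)}$. It gives $t_0=\theta+\mathbf i\tau$ with $|\tau|\le D$ and
$$|\Phi(s_0,t_0)|\ge c\,\Phi(\theta,\theta)/D,$$
or the same bound with the arguments exchanged. In the second case, exchange the arguments of $\Phi$, $\tilde\Phi$ and $\mathcal E$ in the derivation of (15).

Moving each argument by at most $D^{-2}$ changes $\Phi$ by at most $CD^{-2}\Phi(\theta,\theta)$. Fix $t$ within $D^{-2}$ of $t_0$ and outside the exceptional discs. Then $|\Phi(s,t)|\ge e^{-CD}$ for $|s-s_0|\le D^{-2}$. So
$$w_0(s)=\frac{\varphi(t)\tilde\Phi(s,t)}{\tilde\varphi(t)\Phi(s,t)}$$
is holomorphic on a neighborhood of our disc. On the boundary of that disc, (13) and (14) give
$$|w(s)-w_0(s)|=\frac{|\mathcal E(s,t)|}{|\varphi(s)\tilde\varphi(t)\Phi(s,t)|}\le\eta^{1/2}. \tag{15}$$

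Choose a circle $\Gamma$ about zero, with radius in $[D_1/2,D_1]$, that avoids the discs. Inside it, define
$$W(s)=\frac1{2\pi\mathbf i}\oint_\Gamma\frac{w(z)}{z-s}\,dz .$$
For $s$ outside the doubled discs, $W(s)-w(s)$ is the sum of the corresponding integrals around the discs inside $\Gamma$. In each of them we may subtract $w_0$ from $w$. By (15), each is at most $\eta^{1/2}$. Hence $|W-w|\le CD\eta^{1/2}\le\eta^{1/3}$ at such $s$. Exchanging the two models gives a holomorphic $\tilde W$ with $|\tilde W-1/w|\le\eta^{1/3}$ on the same set.

*Taking the logarithm.* Choose a circle $\Gamma'$ about zero, with radius $D_2\in[D_1/4,D_1/3]$, that avoids the doubled discs. On $\Gamma'$,
$$|W\tilde W-1|\le\tfrac12,\qquad |W|,\ |\tilde W|\le e^{CDL}.$$
By the maximum principle, these bounds also hold inside $\Gamma'$. So $W$ has no zeros there. It is real on the real axis, and $W(0)=1+O(\eta^{1/3})$.

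Define $a=\log(W/W(0))$, with $a(0)=0$. Then $|\operatorname{Re}a|\le CDL$, which implies
$$|a''(s)|\le CL/D\le1\qquad(|s|\le D_2/2). \tag{16}$$
By (12),
$$|e^{a(\mathbf i\omega)}-\phi_\nu(\omega)/\phi_{\tilde\nu}(\omega)|\le\eta^{1/4}\qquad(\omega\in I_0). \tag{17}$$
Finally, (13), (14) and the bound on $W-w$ give
$$\big|\tilde\Phi-e^{a(s)+a(t)}\Phi\big|+\big|\Phi-e^{-a(s)-a(t)}\tilde\Phi\big|\le\eta^{1/4}\le e^{-10D} \tag{18}$$
on $\Gamma'\times\Gamma'$. By the maximum principle, (18) holds for all $|s|,|t|\le D_2$.

### E.3. Bounding $a''$

If $|a''|$ were large at a real point, one of the two tilted transforms would decay like a Gaussian in both arguments. We show that this contradicts Lemma 12.

We need one consequence of the two-constants theorem, applied in two half-discs.

**(F)** *Let $f$ be holomorphic with $|f|\le1$ on a disc of radius $b$ with real center. If $|f|\le\kappa$ on the real diameter, where $\kappa\ge D^{-2}$, then $|f|\le C\kappa$ on the concentric disc of radius $b/L$.*

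Indeed, the circular arc has harmonic measure at most $C/L$ there, and $\kappa^{-C/L}\le e^{2C}$.

Put $H(x)=\max_{\theta\in[-x,x]}|a''(\theta)|$ and $x_0=D_2/8$. We claim that
$$H(x_0)\le CL^5/D^2. \tag{19}$$
We may suppose $H(x_0)\ge D^{-2}$. Divide $[x_0,2x_0]$ into $\lceil2\log D\rceil$ intervals of equal length $b\asymp D/L$. By (16), one of them, $[x,x+b]$, satisfies $H(x+b)\le eH(x)$. Let $\theta\in[-x,x]$ attain $h:=H(x)\ge H(x_0)$. Since (18) is symmetric in the two models, we may assume $a''(\theta)=h$.

By (F), $|a''|\le Ch$ on $|s-\theta|\le b/L$. Cauchy's estimate then gives $|a''(s)-h|\le h/2$ on $|s-\theta|\le r$, for some $r\asymp D/L^2$. As $a'(\theta)$ is real,
$$\operatorname{Re}a(\theta+\mathbf i\omega)\le a(\theta)-h\omega^2/4\qquad(|\omega|\le r).$$

Since $\tilde\Phi(\theta,\theta)\ge e^{-2D}$, (18) implies $e^{2a(\theta)}\Phi(\theta,\theta)\le2\tilde\Phi(\theta,\theta)$. Using (18) once more,
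$$\frac{|\tilde\Phi(\theta+\mathbf i\omega,\theta+\mathbf i\tau)|}{\tilde\Phi(\theta,\theta)}\le2e^{-h(\omega^2+\tau^2)/4}+e^{-8D}\qquad(|\omega|,|\tau|\le r).$$
The left side is the modulus of the characteristic function of a comonotone law. Lemma 12, with $\omega=R=r/C_2$, gives
$$c/R\le2e^{-hR^2/4}+e^{-8D}.$$
Hence $h\le CL/R^2\le CL^5/D^2$, which proves (19).

By (19) and (F), $|a''|\le CL^5/D^2$ on the complex disc $|s|\le x_0/L$. Take $\Omega=cD/L^{5/2}$ with $c$ small, so that $\Omega\asymp\Lambda/L^{9/2}$. Then $|a''|\le\Omega^{-2}$ on $|s|\le\Omega$. Since $\Omega\log\Omega=o(\Lambda/L)$, the error in (17) is at most $\Omega^{-\Omega}$. Thus $\nu$ and $\tilde\nu$ agree at resolution $\Omega$. ∎
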